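# Dimension-free polynomial ergodicity of componentwise Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies reversible Markov processes that update one coordinate at a time, when the one-dimensional dynamics converges only at a polynomial rate $t^{-\gamma}$. The target is a product measure indexed by a finite subset of $\mathbb Z^d$, modified by a bounded interaction of finite range. It is assumed to be strongly mixing, but the interaction need not be small. The updates are local and comparable to the one-dimensional dynamics.

We prove that bounded local observables relax in variance at the same rate $t^{-\gamma}$, with a constant independent of the number of coordinates. Conversely, this bound forces the one-dimensional rate. For $\gamma\geqslant1$, the rate also holds in total variation norm for the whole configuration, when the initial law has a bounded local density. The results are applied to the componentwise random walk Metropolis algorithm and to the Langevin dynamics of heavy-tailed Gibbs measures, for which they establish the decay conjectured by Roberto (2008).

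*MSC:* 60J25; 60J22; 60K35; 65C40

*Keywords:* Polynomial convergence; Metropolis algorithm; Gibbs measures; Heavy tails; Weak Poincaré inequality

## 1. Introduction

Let $\nu$ be a probability measure on a standard Borel space $\mathscr X$. We consider two kinds of $\nu$-reversible dynamics, specified by their Dirichlet form $\mathscr D$.

**(J)** $Q$ is a $\nu$-reversible transition kernel and $\mathscr D(g):=\frac12\iint\nu(\mathrm dy)Q(y,\mathrm dz)\{g(z)-g(y)\}^2$.

**(L)** $\mathscr X=\mathbb R$, $\nu$ has a positive $C^1$ density, and $\mathscr D(g):=\int (g')^2\,\mathrm d\nu$ on the Sobolev space $H^1(\nu)$.

Denote by $S_t$ the associated semigroup. Polynomial ergodicity of order $\gamma>0$ will be expressed by a weak Poincaré inequality.

**E[$\gamma$]** There exists $C_0<\infty$ such that, for all $t>0$ and all bounded $g$ in the domain of $\mathscr D$,
$$\operatorname{Var}_\nu(g)\leqslant t\,\mathscr D(g)+C_0t^{-\gamma}\|g\|_\infty^2 . \tag{1}$$

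This condition is equivalent to a bound $\operatorname{Var}_\nu(S_tg)\leqslant Ct^{-\gamma}\|g\|_\infty^2$ (Liggett, 1991; Röckner and Wang, 2001). In case (J) it can be derived from drift conditions. Indeed, since $I-Q^n\leqslant n(I-Q)$,
$$\operatorname{Var}_\nu(g)\leqslant n\mathscr D(g)+\|g\|_\infty^2\int\nu(\mathrm dy)\|Q^n(y,\cdot)-\nu\|_{\rm TV},$$
where $\|\mu\|_{\rm TV}:=\sup_{|g|\leqslant1}|\mu(g)|$. The computable bounds of Fort and Moulines (2003, Theorems 2 and 4), with $q\geqslant2$ nested drift conditions, therefore give E[$q-1$].

These bounds involve a minorization constant, which typically decreases exponentially with the number of coordinates. The question addressed here is whether the polynomial rate itself survives in high dimension.

For geometric rates the answer is classical. The Poincaré inequality holds on a product space with the one-dimensional constant, and it remains dimension-free for strongly mixing Gibbs measures (Stroock and Zegarlinski, 1992; Lu and Yau, 1993). Eq. (1) has no such property: on a product of $N$ factors, $C_0$ must in general be multiplied by a quantity of order $N$ (Barthe et al., 2005). On $\mathbb Z^d$, the finite speed of propagation allows a local observable to depend on $t^d$ coordinates at time $t$, and this costs $d$ in the exponent.

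To our knowledge, the best available result is due to Roberto (2008), who extended work of Bobkov and Zegarlinski (2010). For Langevin dynamics with one-dimensional rate $t^{-\alpha/2}$, he obtained the rate $t^{-\alpha/2+d(1+\varepsilon)}$, which gives no information when $\alpha\leqslant2d$. He conjectured (Remark 9 of his paper) that the correct rate is $t^{-\alpha/2}$. We prove this conjecture as a special case of a result that uses nothing about the one-dimensional dynamics beyond E[$\gamma$].

### 1.1. Componentwise dynamics

Let $\Lambda\subset\mathbb Z^d$ be finite, and measure distances in $\mathbb Z^d$ with the supremum norm. The target on $\mathscr X^\Lambda$ is
$$\pi(\mathrm dx)\propto e^{-H(x)}\prod_{i\in\Lambda}\nu(\mathrm dx_i). \tag{2}$$
Let $r\geqslant1$ be an integer.

**B[$r,J$]** $H=\sum_AH_A$, where $A$ runs over the subsets of $\Lambda$ of diameter at most $r$, $H_A$ depends only on the coordinates in $A$, and $|H_A|\leqslant J$. In case (L), $H_A$ is moreover $C^1$ and $|\partial_iH_A|\leqslant J$.

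The dynamics is the semigroup $P_t=e^{tL}$ on $L^2(\pi)$ with Dirichlet form $\mathscr E=\sum_{i\in\Lambda}\mathscr E_i$, defined as follows. We write $x^{i,z}$ for $x$ with its $i$th coordinate replaced by $z$.

**C[$K$]** In case (L), $\mathscr E_i(u):=\pi\{(\partial_iu)^2\}$ on $H^1(\pi)$. In case (J), $\mathscr E_i(u):=-\pi(uL_iu)$, where
$$L_iu(x):=\int c_i(x,z)Q(x_i,\mathrm dz)\{u(x^{i,z})-u(x)\} \tag{3}$$
is $\pi$-reversible, $K^{-1}\leqslant c_i\leqslant K$, and $c_i(x,z)$ depends only on $z$ and on the $x_j$ with $|j-i|\leqslant r$.

For $V\subset\Lambda$, let $\pi_V$ be the conditional expectation given the coordinates outside $V$, computed from Eq. (2). Let $\operatorname{Cov}_V$ be the corresponding covariance. Set $D_V:=I-\pi_V$, $\pi_i:=\pi_{\{i\}}$ and $D_i:=D_{\{i\}}$. The last assumption is the usual strong mixing condition.

**M[$C_1,m$]** For all $V\subset\Lambda$ and all bounded $f,g$ depending only on the coordinates in $A\subset V$ and $B\subset V$ respectively,
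$$\sup_x|\operatorname{Cov}_V(f,g)(x)|\leqslant C_1|A||B|\,\|f\|_\infty\|g\|_\infty\,e^{-m\operatorname{dist}(A,B)},\qquad m>0. \tag{4}$$

This condition concerns the target only. It holds, for instance, under Dobrushin's uniqueness condition (Georgii, 1988, Chapter 8), and for every $J$ when $d=1$.

### 1.2. Main results

Let $\operatorname{osc}_i(f):=\sup_{x,z}|f(x^{i,z})-f(x)|$ and $\|f\|_{\rm osc}:=\sum_i\operatorname{osc}_i(f)$. If $f$ depends only on the coordinates in $A$, then $\|f\|_{\rm osc}\leqslant2|A|\|f\|_\infty$. From now on, $C$ and $c$ denote positive constants that depend only on $d,\gamma,C_0,r,J,K,C_1,m$. In particular, **they do not depend on $\Lambda$**.

**Theorem 1.** *Assume* E[$\gamma$] *for some $\gamma>0$, together with* B[$r,J$], C[$K$] *and* M[$C_1,m$]. *Then for all bounded $f$ and all $t>0$,*
$$\operatorname{Var}_\pi(P_tf)\leqslant C\,\|f\|_\infty\|f\|_{\rm osc}\;t^{-\gamma}. \tag{5}$$

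**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\gamma\geqslant1$. Then for all bounded $f$, all $j\in\Lambda$ and all $t>0$,*
$$\pi|D_jP_tf|\leqslant C\|f\|_\infty\,t^{-\gamma}, \tag{6}$$
$$\pi|P_tf-\pi(f)|\leqslant C\|f\|_{\rm osc}\,t^{-\gamma}. \tag{7}$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mu$ be a probability measure whose density with respect to $\pi$ is bounded by $M$ and depends only on the coordinates in $A$. For every $B\subset\Lambda$, the marginals of $\mu P_t$ and $\pi$ on $B$ are within $CM\sqrt{|A||B|}\,t^{-\gamma}$ in total variation norm. If $\gamma\geqslant1$, then*
$$\|\mu P_t-\pi\|_{\rm TV}\leqslant CM|A|\,t^{-\gamma}.$$

**Proof.** Let $f$ be the density. By reversibility, $\mu P_tg-\pi(g)=\operatorname{Cov}_\pi(P_{t/2}f,P_{t/2}g)$ and $\|\mu P_t-\pi\|_{\rm TV}=\pi|P_tf-1|$. Apply Eqs. (5) and (7). □

**Remark 1.** The exponent is exact for every such system. We always have $\operatorname{Var}_\pi(f)\leqslant2t\mathscr E(f)+\operatorname{Var}_\pi(P_tf)$. If $f(x)=g(x_i)$, then $\operatorname{Var}_\pi(f)$ and $\mathscr E(f)$ are comparable to $\operatorname{Var}_\nu(g)$ and $\mathscr D(g)$. Hence Eq. (5) with an exponent $\gamma'$ implies E[$\gamma'$].

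**Remark 2.** In case (J), suppose that each $I+L_i$ is a transition kernel, and let $P:=I+L/|\Lambda|$ be the random scan kernel. Then $P_t$ is $P$ iterated a Poisson number of times with mean $t|\Lambda|$, so that $t$ counts sweeps. By the spectral theorem, Eq. (5) also holds for $n$ steps of $(I+P)/2$, with $t=n/(2|\Lambda|)$.

**Remark 3.** Unlike those of Fort and Moulines (2003), our bounds are averaged over the starting point, and the constants are not evaluated numerically. We do not know whether Theorem 2 extends to $\gamma<1$.

### 1.3. Method

Strong mixing bounds a covariance by the $L^1$ norms of the increments $D_ku$. For $\gamma<1$, this gives Theorem 1 directly (Section 3).

For $\gamma\geqslant1$ there are two further steps (Section 4). We first show that, in $L^2(\pi)$, dependence travels only a polylogarithmic distance in time $t$. This gives the rate up to logarithms. We then remove the logarithms, by showing that the other coordinates are unlikely to push a given coordinate into a region where it moves slowly.

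Several tools are borrowed. Lemma 3 rests on the block contraction argument of Dobrushin and Shlosman (1985) and Aizenman and Holley (1987). Lemma 4 is a variant of the sweeping out inequalities of Stroock and Zegarlinski (1992). We also use the hole-filling iteration of Widman (1971) and the weighted estimates of Davies (1987).

## 2. Examples

### 2.1. Componentwise random walk Metropolis algorithm

Let $\mathscr X=\mathbb R$, let $\nu$ have density $p$, and let $\varphi$ be a symmetric proposal density. Assume that

(A1) $p(y)(1+|y|)^{1+\alpha}$ is bounded away from $0$ and $\infty$, for some $\alpha>0$;

(A2) $\varphi$ is bounded away from $0$ in a neighbourhood of the origin.

Let $Q$ be the random walk Metropolis kernel with target $\nu$ and proposal $\varphi$.

**Lemma 1.** *Under* (A1–2), E[$\alpha/2$] *holds. If $\varphi$ has a finite variance, then* E[$\gamma$] *fails for every $\gamma>\alpha/2$.*

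This one-dimensional exponent is well known; see Fort and Moulines (2003, Paragraph 2.1.1) and, for weak Poincaré inequalities, Andrieu et al. (2023). A short proof is given in Appendix A.

For the target in Eq. (2), the componentwise algorithm proposes $z\sim\varphi(\cdot-x_i)$ at site $i$. It accepts the move with probability
$$1\wedge\frac{p(z)}{p(x_i)}e^{H(x)-H(x^{i,z})}.$$
The ratio of this probability to $1\wedge\{p(z)/p(x_i)\}$ is local, and it is bounded above and below under B[$r,J$]. Thus C[$K$] holds.

**Corollary 2.** *Assume* (A1–2), B[$r,J$] *and* M[$C_1,m$]. *The componentwise Metropolis algorithm satisfies Eq. (5) with $\gamma=\alpha/2$, and also Eqs. (6) and (7) if $\alpha\geqslant2$. If $\varphi$ has a finite variance, the exponent in Eq. (5) cannot be improved.*

### 2.2. Langevin dynamics for heavy-tailed Gibbs measures

The setting of Roberto (2008) is the following. Let $\nu(\mathrm dy)\propto U(y)^{-1-\alpha}\mathrm dy$ be a probability measure, with $U$ positive, convex and $C^1$, and $\alpha>0$. Spins on $\mathbb Z^d$ within distance $r$ interact through $W(x_i-x_j)$, where $W$, $W'$ and $W''$ are bounded. The finite-volume Gibbs measures $\pi^{\Lambda,\tau}$ are assumed to satisfy Eq. (4) uniformly in $\Lambda$ and in the boundary condition $\tau$, and the infinite-volume Gibbs measure $\pi^\infty$ is assumed to be unique. Let $P_t^\infty$ be the infinite-volume Langevin semigroup.

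In this model the force exerted by the neighbours can be of order one, while the restoring force may vanish like $1/|y|$. A drift function for one coordinate therefore need not remain a drift function, however small $W$ is.

**Corollary 3.** *In this setting, let $f$ be smooth and bounded with bounded derivatives, and let it depend only on the coordinates in a finite set $A$. For every $\alpha>0$ and $d\geqslant1$,*
$$\operatorname{Var}_{\pi^\infty}(P_t^\infty f)\leqslant C|A|\,\|f\|_\infty^2\,t^{-\alpha/2}.$$
*If $\alpha\geqslant2$, then also $\pi^\infty|P^\infty_tf-\pi^\infty(f)|\leqslant C|A|\,\|f\|_\infty t^{-\alpha/2}$.*

**Proof.** E[$\alpha/2$] is proved in Cattiaux et al. (2010); see Roberto (2008, Section 3.1). Theorems 1 and 2 thus apply to the finite-volume semigroups $P_t^{\Lambda,\tau}$, uniformly in $\Lambda$ and $\tau$. Let $\tau$ be the configuration outside a cube $\Lambda$, and write
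$$P_t^\infty f-\pi^\infty(f)=\{P^\infty_tf-P_t^{\Lambda,\tau}f\}+\{P_t^{\Lambda,\tau}f-\pi^{\Lambda,\tau}(f)\}+\{\pi^{\Lambda,\tau}(f)-\pi^\infty(f)\}.$$
The middle term satisfies the stated bounds, by conditioning on $\tau$. As $\Lambda\uparrow\mathbb Z^d$, the first term tends to $0$ uniformly (Roberto, 2008, Proposition 11). The third tends to $0$ in $L^2(\pi^\infty)$ by backward martingale convergence, since a unique Gibbs measure has a trivial tail. □

## 3. Bounds for a single coordinate, and the case $\gamma<1$

The assumptions of Theorem 1 are in force in Sections 3 and 4. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$ and $\langle\cdot,\cdot\rangle$ for the scalar product. Dirichlet forms are applied only to bounded functions in their domain, and these functions form an algebra. Set
$$\theta:=\gamma/(1+\gamma).$$

Let $\pi^i$ be the law of the coordinates $x'$ other than $x_i$. By B[$r,J$], each of $\pi$ and $\nu\otimes\pi^i$ has a density at most $C$ with respect to the other. Hence, for $p=1,2$,
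$$\mathscr E_i(u)\asymp\int\mathscr D(u(\cdot,x'))\,\pi^i(\mathrm dx'),\qquad \pi_i|D_iu|^p\asymp\iint|u(y,x')-u(z,x')|^p\,\nu(\mathrm dy)\nu(\mathrm dz), \tag{8}$$
where $\asymp$ means that the ratio lies between $c$ and $C$.

We will use the following fact, obtained by differentiating $y^{-1/\gamma}$. If $y\geqslant0$ is non-increasing and differentiable, then
$$y\leqslant a^{1-\theta}(-y')^\theta\ \text{ on }(0,t]\quad\Longrightarrow\quad y(t)\leqslant a(\gamma/t)^\gamma. \tag{9}$$

For a function $g$ with values in a separable Hilbert space, $\operatorname{Var}_\nu(g)$ and $\mathscr D(g)$ are defined by summing over an orthonormal basis. Composition with a 1-Lipschitz map does not increase $\mathscr D$.

**Lemma 2.** (i) *If $g$ is Hilbert-valued and $|g|\leqslant a$, then $\operatorname{Var}_\nu(g)\leqslant Ca^{2(1-\theta)}\mathscr D(g)^\theta$.*

(ii) *Let $g$ be real-valued with $|g|\leqslant2$. If $\gamma<1$, then $\nu|g-\nu(g)|\leqslant C\mathscr D(g)^\theta$. If $\gamma\geqslant1$, then for all $0<\delta\leqslant1/2$,*
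$$\nu|g-\nu(g)|\leqslant C\{\delta+\log(1/\delta)\mathscr D(g)^{1/2}\}.$$

**Proof.** (i) For real $g$, optimize Eq. (1) over $t$. Applying the result to $S_tg$ and using Eq. (9), we find that $T:=S_t-\nu$ has norm at most $Ct^{-\gamma/2}$ from $L^\infty(\nu)$ to $L^2(\nu)$. By symmetry, the same bound holds from $L^2(\nu)$ to $L^1(\nu)$.

We extend this to vector-valued functions by the classical Gaussian argument. If $G$ is $\mathbb R^n$-valued and $\xi$ is a standard Gaussian vector, then
$$\nu|TG|\leqslant2\,\mathbb E\,\nu|T(\xi\cdot G)|\leqslant Ct^{-\gamma/2}\nu(|G|^2)^{1/2}.$$
Taking $G=Tg$ and using $\nu(|Tg|^2)=\nu(g\cdot TG)$, we obtain $\nu(|Tg|^2)\leqslant Ca^2t^{-\gamma}$. Therefore $\operatorname{Var}_\nu(g)\leqslant2t\mathscr D(g)+Ca^2t^{-\gamma}$, uniformly in $n$. Let $n\to\infty$ and optimize over $t$.

(ii) Subtract a median from $g$, so that now $|g|\leqslant4$. The functions $1\wedge(g_\pm/a)$ vanish on a set of measure at least $1/2$, so their second moments are at most twice their variances. By (i),
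$$\nu(|g|\geqslant a)\leqslant C\{\mathscr D(g)/a^2\}^\theta.$$
If $\gamma<1$, then $2\theta<1$, and we integrate over $a\in(0,4)$. If $\gamma\geqslant1$, the same bound holds with $1/2$ in place of $\theta$, and we integrate over $a\in(\delta,4)$. □

By Eq. (8) and Jensen's inequality, Lemma 2 gives, for $|u|\leqslant2$,
$$\|D_ku\|_2^2\leqslant C\mathscr E_k(u)^\theta, \tag{10}$$
$$\|D_ku\|_1\leqslant C\mathscr E_k(u)^\theta\qquad\text{if }\gamma<1, \tag{11}$$
$$a_k(u):=\pi\{(\pi_k|D_ku|)^2\}\leqslant C\{\delta^2+\log^2(1/\delta)\,\mathscr E_k(u)\}\qquad\text{if }\gamma\geqslant1. \tag{12}$$

The mixing condition is used only through the next lemma, which is proved in Appendix B.

**Lemma 3.** *There exists $\eta\geqslant c$ such that, for all $V\subset\Lambda$ and all bounded $f$ and $u$,*
$$|\operatorname{Cov}_V(f,u)|\leqslant C\sum_{j,k\in V}e^{-\eta|j-k|}\operatorname{osc}_j(f)\,\pi_V|D_ku|, \tag{13}$$
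$$\|D_Vu\|_2^2\leqslant C\sum_{k\in V}\|D_ku\|_2^2. \tag{14}$$

**Proof of Theorem 1 for $\gamma<1$.** Let $\|f\|_\infty=1$ and $\omega_k:=\sum_je^{-\eta|j-k|}\operatorname{osc}_j(f)$. Then $\omega_k\leqslant C$ and $\sum_k\omega_k\leqslant C\|f\|_{\rm osc}$.

Set $y(t):=\operatorname{Cov}_\pi(f,P_tf)$. The spectral theorem gives $\mathscr E(P_tf)\leqslant y(t)/t$. By Eq. (13) with $V=\Lambda$, Eq. (11) and Hölder's inequality,
$$y(t)\leqslant C\sum_k\omega_k\mathscr E_k(P_tf)^\theta\leqslant C\|f\|_{\rm osc}^{1-\theta}\{y(t)/t\}^\theta.$$
Thus $y(t)\leqslant C\|f\|_{\rm osc}t^{-\gamma}$. Finally, $\operatorname{Var}_\pi(P_tf)=y(2t)$. □

## 4. Bounds in total variation norm

Throughout this section $\gamma\geqslant1$, and "$t$ large" means $t\geqslant C$. For a non-empty $V\subset\Lambda$ and an integer $n\geqslant0$, set
$$V^n:=\{i\in\Lambda:\operatorname{dist}(i,V)\leqslant n\},\qquad R:=\lceil\log^4t\rceil .$$

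### 4.1. Propagation of dependence

**Lemma 4.** *For $i\notin V$,*
$$\mathscr E_i(\pi_Vu)\leqslant C\mathscr E_i(u)+C\sum_{k\in V}e^{-\eta|i-k|}a_k(u). \tag{15}$$

**Proof.** In case (J), let $\chi_z$ be the density of the conditional law on $V$ given $x^{i,z}$ with respect to the conditional law given $x$. Then
$$\pi_Vu(x^{i,z})-\pi_Vu(x)=\pi_V[\chi_z\{u((\cdot)^{i,z})-u\}](x)+\operatorname{Cov}_V(\chi_z,u)(x).$$
In case (L), the corresponding identity is
$$\partial_i\pi_Vu=\pi_V\partial_iu-\operatorname{Cov}_V(\partial_iH,u),$$
which also shows that $\pi_Vu\in H^1(\pi)$.

The functions $\chi_z$ and $\partial_iH$ are bounded by $C$. Inside $V$, they depend only on the sites within distance $r$ of $i$. By Eq. (13) and the Cauchy–Schwarz inequality, the square of either covariance is at most
$$C\sum_{k\in V}e^{-\eta|i-k|}(\pi_V|D_ku|)^2\leqslant C\sum_{k\in V}e^{-\eta|i-k|}\pi_V\{(\pi_k|D_ku|)^2\}.$$
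Square the two identities and integrate them against $\pi(\mathrm dx)Q(x_i,\mathrm dz)$ and $\pi(\mathrm dx)$ respectively. □

It matters that Eq. (15) involves $a_k(u)$ rather than $\|D_ku\|_2^2$. By Eq. (12), the former is essentially controlled by $\mathscr E_k(u)$, even without a spectral gap.

**Proposition 1.** *For every $N\geqslant1$ there is a constant $C_N$, independent of $\Lambda$, such that for $t\geqslant3$, $|V|\leqslant t$, $s\leqslant3t$ and $|f|\leqslant1$,*
$$\|D_VP_s\pi_{V^R}f\|_2\leqslant C_Nt^{-N}. \tag{16}$$

**Proof.** Let $u_s:=P_s\pi_{V^R}f$. For $0\leqslant n\leqslant R$, set $y_n(s):=\|D_{V^n}u_s\|_2^2$. Then $y_n(0)=0$ and
$$y_n'=-2\sum_i\mathscr E_i(u_s,D_{V^n}u_s).$$
There are three kinds of terms.

- If $i\in V^n$, then $\mathscr E_i(u_s,D_{V^n}u_s)=\mathscr E_i(u_s)$.
- If $i\notin V^{n+r}$, the conditional law on $V^n$ does not depend on $x_i$, and $c_i$ does not depend on the coordinates in $V^n$. Hence $\mathscr E_i(u_s,D_{V^n}u_s)=\mathscr E_i(D_{V^n}u_s)\geqslant0$.
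- For the remaining sites, $\mathscr E_i(u_s,D_{V^n}u_s)\geqslant-\frac14\mathscr E_i(\pi_{V^n}u_s)$.

We bound the terms of the third kind by Eqs. (15) and (12), with $\delta:=t^{-N-2}$. Set
$$\kappa:=\log^2(1/\delta),\quad d_k:=\operatorname{dist}(k,V),\quad e_k:=\int_0^s\mathscr E_k(u_{s'})\,\mathrm ds',\quad F(n):=\sum_{k:\,d_k\leqslant n}e_k .$$
Note that $F\leqslant\sum_ke_k\leqslant1/2$. For $k\in V^n$ we have $\sum_{i\notin V^n}e^{-\eta|i-k|}\leqslant Ce^{-\eta(n-d_k)/2}$. Integration in time gives, for some constant $C_2$,
$$y_n(s)+F(n)\leqslant C_2\kappa\sum_{k:\,d_k\leqslant n+r}e^{-\eta(n-d_k)_+/2}e_k+\zeta,\qquad \zeta:=Ct\delta^2|V^{R+r}|.$$

Let $\rho$ be the least integer such that $\rho\geqslant r$ and $C_2\kappa e^{-\eta\rho/2}\leqslant1/2$. The terms with $d_k\leqslant n-\rho$ contribute at most $F(n-\rho)/2$. Therefore
$$y_n(s)+\tfrac12F(n-\rho)\leqslant C_2\kappa\{F(n+\rho)-F(n-\rho)\}+\zeta. \tag{17}$$
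With $\varkappa:=2C_2\kappa/(1+2C_2\kappa)$, this implies
$$F(n-\rho)-2\zeta\leqslant\varkappa\{F(n+\rho)-2\zeta\}.$$
Using it for $n=2\rho,4\rho,\dots$, we obtain $F(\rho)\leqslant2\zeta+\varkappa^{\lfloor R/(2\rho)\rfloor}$. Eq. (17) with $n=0$ then gives
$$y_0(s)\leqslant C\kappa\{\zeta+\varkappa^{\lfloor R/(2\rho)\rfloor}\}.$$
For fixed $N$ we have $\kappa=O(\log^2t)$ and $\rho=O(\log\log t)$, so the last power of $\varkappa$ decreases faster than any power of $t$. Moreover, $\kappa\zeta=O(t^{-2N})$. □

**Proposition 2.** *If $t\geqslant3$, $|V|\leqslant t$ and $|f|\leqslant1$, then*
$$\|P_tD_Vf\|_2^2\leqslant C|V|R^dt^{-\gamma}. \tag{18}$$
*If in addition $|V^R|\leqslant t$, then*
$$\|P_{2t}D_Vf\|_1\leqslant C|V|R^{2d}t^{-\gamma}. \tag{19}$$

**Proof.** Let $w_s:=P_sD_Vf$, so that $|w_s|\leqslant2$. By duality and Proposition 1 with $N=\gamma$, we have for $s\leqslant3t$
$$\|\pi_{V^R}w_s\|_1=\sup_{|g|\leqslant1}\langle f,D_VP_s\pi_{V^R}g\rangle\leqslant Ct^{-\gamma}.$$
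Eqs. (14) and (10) and Hölder's inequality now give
$$y(s):=\|w_s\|_2^2=\|D_{V^R}w_s\|_2^2+\|\pi_{V^R}w_s\|_2^2\leqslant C|V^R|^{1-\theta}\mathscr E(w_s)^\theta+C_3t^{-\gamma}.$$
Either $y(t)\leqslant2C_3t^{-\gamma}$, or the last term can be absorbed in the left-hand side on $(0,t]$. In the second case Eq. (9) applies, because $y'=-2\mathscr E(w_s)$. Since $|V^R|\leqslant C|V|R^d$, Eq. (18) follows.

For $|g|\leqslant1$, write
$$\langle g,w_{2t}\rangle=\langle P_tD_{V^R}g,w_t\rangle+\langle g,\pi_{V^R}w_{2t}\rangle .$$
Applying Eq. (18) to both $V$ and $V^R$ gives Eq. (19). □

### 4.2. Removal of the logarithmic factors

Fix $j\in\Lambda$. Subsets of $\mathscr X$ and functions on $\mathscr X$ are lifted to $\mathscr X^\Lambda$ through the coordinate $x_j$. For $Z\subset\mathscr X$, define
$$\operatorname{cap}_t(Z):=\inf\{\nu(h^2)+t\mathscr D(h):\ h\geqslant\mathbb 1_Z\ \ \nu\text{-a.e.}\},$$
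the infimum being taken over the domain of $\mathscr D$. Clearly $\nu(Z)\leqslant\operatorname{cap}_t(Z)$.

**Lemma 5.** *There exists $\varepsilon_0\geqslant c$ such that, if $t$ is large, $\operatorname{cap}_t(Z)\leqslant t^{-\gamma/2}$ and $|w|\leqslant1$, then*
$$\|\mathbb 1_ZP_tw\|_1\leqslant Ct^{-\gamma}+Ct^{-\varepsilon_0}\nu(Z)^{1/2}\|w\|_2. \tag{20}$$

**Proof.** *Step 1: construction of a weight.* Let $h_0$ be the minimizer in the definition of $\operatorname{cap}_t(Z)$, which exists by projection on a closed convex set. Truncation shows that $0\leqslant h_0\leqslant1$. Set
$$h:=h_0+t^{-\gamma/8},\qquad Z':=\{h>2t^{-\gamma/8}\}.$$
Then $\nu(Z')\leqslant t^{-\gamma/4}\leqslant1/2$. By the minimality of $h_0$, for every $\phi\geqslant0$ in the domain of $\mathscr D$,
$$\nu(h\phi)+t\mathscr D(h,\phi)\geqslant0. \tag{21}$$
Let $\psi:=h^\beta$ with $0<\beta\leqslant1/2$. We claim that, if $\beta$ is a small enough constant,
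$$\mathscr E(\psi u,u/\psi)\geqslant-t^{-1}\|u\|_2^2. \tag{22}$$
For $i\ne j$ we have $\mathscr E_i(\psi u,u/\psi)=\mathscr E_i(u)\geqslant0$. To treat $i=j$, freeze the other coordinates.

Consider first case (J). For $y,z\in\mathscr X$, set
$$\sigma:=\sqrt{h(z)/h(y)},\qquad X:=u(z)-u(y),\qquad Y:=u(z)/\sigma-\sigma u(y).$$
The product of the increments of $h$ and of $u^2/h$ between $y$ and $z$ is $X^2-Y^2$. Hence Eq. (21) with $\phi=u^2/h$ gives
$$\tfrac12\iint\nu(\mathrm dy)Q(y,\mathrm dz)\,Y^2\leqslant\mathscr D(u)+\nu(u^2)/t .$$
The product of the increments of $\psi u$ and of $u/\psi$ is
$$X^2-u(y)u(z)(\sigma^\beta-\sigma^{-\beta})^2 .$$
By symmetry we may suppose that $\sigma\geqslant1$. Then
$$(\sigma-\sigma^{-1})u(y)=X/\sigma-Y,\qquad(1-\sigma^{-2})u(z)=X-Y/\sigma .$$
The convexity of $\sinh$ on $\mathbb R_+$ gives
$$(\sigma^\beta-\sigma^{-\beta})^2\leqslant4\beta^2(\sigma^{1/2}-\sigma^{-1/2})^2\leqslant4\beta^2(\sigma-\sigma^{-1})(1-\sigma^{-2}).$$
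Consequently, $|u(y)u(z)|(\sigma^\beta-\sigma^{-\beta})^2\leqslant8\beta^2(X^2+Y^2)$.

In case (L), set $X:=u'$ and $Y:=u'-uh'/h$. Again $h'(u^2/h)'=X^2-Y^2$, so that $\nu(Y^2)\leqslant\mathscr D(u)+\nu(u^2)/t$. Moreover, $(\psi u)'(u/\psi)'=X^2-\beta^2(X-Y)^2$.

In both cases, integration and Eq. (8) yield
$$\mathscr E_j(\psi u,u/\psi)\geqslant\mathscr E_j(u)-C\beta^2\{\mathscr E_j(u)+t^{-1}\|u\|_2^2\}.$$
This proves Eq. (22) for small $\beta$.

*Step 2: an off-diagonal bound.* For bounded $f$, Eq. (22) with $u=\psi P_sf$ gives
$$\frac{\mathrm d}{\mathrm ds}\|\psi P_sf\|_2^2\leqslant\frac2t\|\psi P_sf\|_2^2.$$
Set $\varepsilon_0:=\beta\gamma/16$. Since $\psi\geqslant1$ on $Z$ and $\psi\leqslant2t^{-2\varepsilon_0}$ outside $Z'$,
$$\|\mathbb 1_ZP_s(\mathbb 1_{\mathscr X\setminus Z'}f)\|_2\leqslant Ct^{-2\varepsilon_0}\|f\|_2,\qquad s\leqslant t. \tag{23}$$

*Step 3: killing outside $Z'$.* Let $\lambda:=t^{-1+\varepsilon_0}$, $\Psi:=\lambda\mathbb 1_{\mathscr X\setminus Z'}$ and $\tilde P_s:=e^{s(L-\Psi)}$. Then $|\tilde P_sf|\leqslant P_s|f|$, and
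$$P_tw=\tilde P_tw+\int_0^t\tilde P_{t-s}(\Psi P_sw)\,\mathrm ds .$$
By Eq. (23), the restriction of the integral to $Z$ has $L^2$ norm at most $Ct^{-\varepsilon_0}\|w\|_2$. The Cauchy–Schwarz inequality turns this into the second term of Eq. (20).

It remains to bound $\|\tilde P_tw\|_1$. Set $u_s:=\tilde P_s1$ and $y(s):=\|u_s\|_2^2$, so that
$$\|\tilde P_tw\|_1\leqslant\langle1,\tilde P_t1\rangle=y(t/2).$$
Since $\nu(Z')\leqslant1/2$, every $g$ satisfies $\nu(g^2)\leqslant C\operatorname{Var}_\nu(g)+C\nu(g^2\mathbb 1_{\mathscr X\setminus Z'})$. Together with Eqs. (8) and (10), this gives
$$y\leqslant C\mathscr E(u_s)^\theta+C\lambda^{-1}\pi(\Psi u_s^2).$$
As $-y'=2\mathscr E(u_s)+2\pi(\Psi u_s^2)$, we deduce that $-y'\geqslant c\min(y^{1+1/\gamma},\lambda y)$. Integrating from $y(0)=1$, we get
$$t/2\leqslant C\,y(t/2)^{-1/\gamma}+Ct^{1-\varepsilon_0}\log\{1/y(t/2)\}.$$
If $y(t/2)\geqslant t^{-\gamma}$ and $t$ is large, the last term is at most $t/4$. In all cases, $y(t/2)\leqslant Ct^{-\gamma}$. □

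The next proposition shows that a global bound with a small loss implies an exact bound at each site.

**Proposition 3.** *There exists $\varepsilon\geqslant c$ such that, if $t$ is large, $|w|\leqslant1$ and $\|w\|_1\leqslant t^{-\gamma+\varepsilon}$, then $\|D_jP_tw\|_1\leqslant Ct^{-\gamma}$.*

**Proof.** Choose
$$b:=\min(\varepsilon_0/2,\gamma/8),\qquad\varepsilon:=b(1-\theta)/2,\qquad p:=1+2\varepsilon/\gamma\in(1,2).$$
Write $a^{\langle q\rangle}:=\operatorname{sign}(a)|a|^q$, and set $v:=P_tw$ and $g:=v^{\langle p/2\rangle}$.

We use two general facts on symmetric Markov semigroups. The first is the Stroock–Varopoulos inequality: $g$ belongs to the domain of $\mathscr E$, and
$$\mathscr E(g)\leqslant\frac{p^2}{4(p-1)}\langle-Lv,v^{\langle p-1\rangle}\rangle .$$
It is obtained by integrating the elementary inequality
$$(a^{\langle p/2\rangle}-a'^{\langle p/2\rangle})^2\leqslant\frac{p^2}{4(p-1)}(a-a')(a^{\langle p-1\rangle}-a'^{\langle p-1\rangle}),$$
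with $a=v(x)$ and $a'=v(x')$, against $\pi(\mathrm dx)P_s(x,\mathrm dx')/(2s)$, and letting $s\downarrow0$. The second fact is $\|LP_tw\|_p\leqslant C_pt^{-1}\|w\|_p$, where $C_p$ depends only on $p$. It follows from Cauchy's formula and the bounded analyticity of the semigroup on $L^p$ (Stein, 1970, Chapter III, Theorem 1).

By Hölder's inequality, these facts give $\|g\|_2^2+t\mathscr E(g)\leqslant C\|w\|_p^p\leqslant C\|w\|_1$. Regard $g$ as a function $G$ of $y=x_j$ with values in the Hilbert space $L^2(\pi^j)$. By Eq. (8),
$$\nu(|G|^2)+t\mathscr D(G)\leqslant Ct^{-\gamma+\varepsilon}. \tag{24}$$

Let $Z:=\{|G|>t^{-b}\}$. The test function $t^b|G|$ shows that
$$\operatorname{cap}_t(Z)\leqslant Ct^{-\gamma+\varepsilon+2b}\leqslant t^{-\gamma/2}.$$
Since $\|w\|_2^2\leqslant t^{-\gamma+\varepsilon}$ and $\varepsilon+b\leqslant\varepsilon_0$, Lemma 5 gives $\|\mathbb 1_Zv\|_1\leqslant Ct^{-\gamma}$.

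By Eq. (8),
$$\|D_jv\|_1\leqslant C\iiint|v(y,x')-v(z,x')|\,\nu(\mathrm dy)\nu(\mathrm dz)\pi^j(\mathrm dx').$$
The pairs with $y\in Z$ or $z\in Z$ contribute at most $C\|\mathbb 1_Zv\|_1+C\nu(Z)\|v\|_1\leqslant Ct^{-\gamma}$.

For the other pairs, let $\bar G$ be the projection of $G$ on the ball of radius $t^{-b}$. It coincides with $G$ outside $Z$, and $\mathscr D(\bar G)\leqslant\mathscr D(G)$. By Lemma 2(i), Eq. (24) and the identity $(1+\gamma)\theta=\gamma$,
$$\iint_{(\mathscr X\setminus Z)^2}|G(y)-G(z)|^2\,\nu(\mathrm dy)\nu(\mathrm dz)\leqslant2\operatorname{Var}_\nu(\bar G)\leqslant Ct^{-2b(1-\theta)}t^{-\gamma+\varepsilon}=Ct^{-\gamma-3\varepsilon}.$$
The mean value theorem gives, for each $x'$,
$$|v(y)-v(z)|\leqslant2|g(y)-g(z)|\,\{|v(y)|\vee|v(z)|\}^{1-p/2}.$$
Jensen's inequality gives $\pi(|v|^{2-p})\leqslant\|v\|_1^{2-p}\leqslant t^{-\gamma+3\varepsilon}$. By the Cauchy–Schwarz inequality, these pairs therefore contribute at most
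$$C\,(t^{-\gamma-3\varepsilon}\,t^{-\gamma+3\varepsilon})^{1/2}=Ct^{-\gamma}.\qquad\square$$

### 4.3. Proof of the main results

**Proof of Theorem 2.** Let $|f|\leqslant1$. It suffices to prove Eq. (6) for large $t$, because its left-hand side is at most $2$. Set $V:=\{j\}^R$, so that $|V^R|\leqslant(4R+1)^d\leqslant t$. With $w:=\frac12P_{2t}D_Vf$, we have
$$D_jP_{3t}f=D_jP_{3t}\pi_Vf+2D_jP_tw .$$
By Proposition 1 applied to the set $\{j\}$, the first term has $L^1$ norm at most $Ct^{-\gamma}$. For the second term, $|w|\leqslant1$, and Eq. (19) gives $\|w\|_1\leqslant CR^{3d}t^{-\gamma}\leqslant t^{-\gamma+\varepsilon}$. Proposition 3 applies, and Eq. (6) follows.

For bounded $f$ and $|g|\leqslant1$, reversibility and Eqs. (13) and (6) give
$$|\operatorname{Cov}_\pi(P_tf,g)|=|\operatorname{Cov}_\pi(f,P_tg)|\leqslant C\sum_{j,k}e^{-\eta|j-k|}\operatorname{osc}_j(f)\|D_kP_tg\|_1\leqslant C\|f\|_{\rm osc}t^{-\gamma}.$$
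Taking the supremum over $g$ proves Eq. (7). □

**Proof of Theorem 1 for $\gamma\geqslant1$.** We have
$$\operatorname{Var}_\pi(P_tf)=\langle f,P_{2t}f-\pi(f)\rangle\leqslant\|f\|_\infty\|P_{2t}f-\pi(f)\|_1,$$
and Eq. (7) applies. □

## Appendix A. Proof of Lemma 1

In this appendix, constants depend on $p$ and $\varphi$. We have
$$\mathscr D(g)=\tfrac12\iint\{p(y)\wedge p(z)\}\varphi(z-y)\{g(z)-g(y)\}^2\,\mathrm dy\,\mathrm dz.$$
Choose $\delta>0$ such that $\varphi\geqslant c$ on $[-2\delta,2\delta]$. Let $g_n$ and $v_n$ be the mean and the variance of $g$ under the uniform law on $[n\delta,(n+1)\delta)$, and set $w_n:=(1+|n|)^{-1-\alpha}$. Keeping only pairs of points in adjacent intervals, we obtain
$$\mathscr D(g)\geqslant c\sum_nw_n\{v_n+(g_{n+1}-g_n)^2\}.$$
For $n\geqslant1$ and $k\geqslant0$,
$$(g_n-g_0)^2\leqslant n\sum_{0\leqslant l<n}(g_{l+1}-g_l)^2,\qquad\sum_{n>k}w_n/n\leqslant Cw_k.$$
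The same argument applies to negative $n$. Hence $\int(g-g_0)^2(1+|y|)^{-2}\,\mathrm d\nu\leqslant C\mathscr D(g)$, and for $a\geqslant1$,
$$\operatorname{Var}_\nu(g)\leqslant Ca^2\mathscr D(g)+Ca^{-\alpha}\|g\|_\infty^2 .$$
This is E[$\alpha/2$], since Eq. (1) is trivial for bounded $t$ once $C_0$ is enlarged.

For the second assertion, take $g(y):=1\wedge(|y|/a-1)_+$ with $a$ large. Then $\operatorname{Var}_\nu(g)\geqslant ca^{-\alpha}$, while
$$\mathscr D(g)\leqslant a^{-2}\nu(|y|>a)\int z^2\varphi(z)\,\mathrm dz\leqslant Ca^{-2-\alpha}.$$
Eq. (1), with $t$ a small multiple of $a^2$, forces $\gamma\leqslant\alpha/2$. □

## Appendix B. Proof of Lemma 3

Fix a non-empty $V$ and the coordinates outside $V$. Let $\ell$ be a large integer, and consider the $n$ translates of $\{1,\dots,\ell\}^d$ that meet $V$. Their intersections $B$ with $V$, counted with multiplicity, will be called blocks. Every site of $V$ lies in $\ell^d$ blocks. Set $\Pi:=n^{-1}\sum_B\pi_B$.

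We first bound $\operatorname{osc}_k(\pi_Bf)$ for $k\in V$. It vanishes if $k\in B$, and it is at most $\operatorname{osc}_k(f)$ if $\operatorname{dist}(k,B)>r$.

In the remaining case, changing $x_k$ multiplies the conditional law on $B$ by a density that is bounded by $C$ and depends only on the sites within distance $r$ of $k$. Set $\ell':=\ell^{1/(2d)}$. By Eq. (4), the marginal on $\{j\in B:|j-k|>\ell'\}$ changes by at most $\delta_\ell:=C\ell^de^{-m\ell'}$ in total variation norm. Coupling the two marginals maximally, we obtain
$$\operatorname{osc}_k(\pi_Bf)\leqslant\operatorname{osc}_k(f)+\sum_{j\in B}(\mathbb 1_{|j-k|\leqslant\ell'}+\delta_\ell)\operatorname{osc}_j(f).$$
For a given $k$, this case occurs for at most $C\ell^{d-1}$ blocks, and then $|j-k|\leqslant\ell+r$ for all $j\in B$.

Set $\eta:=1/(\ell+r)$. We have shown that $\operatorname{osc}_k(\Pi f)\leqslant\sum_j\Gamma_{kj}\operatorname{osc}_j(f)$, for a non-negative matrix $\Gamma$ such that
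$$\sum_k\Gamma_{kj}e^{\eta|j-k|}\leqslant1-\frac{\ell^d}{n}+\frac{C\ell^{d-1}}{n}(\ell^{1/2}+\ell^d\delta_\ell).$$
Here $C$ does not depend on $\ell$. Fix $\ell$, independently of $V$, so that the right-hand side is at most $1-1/n$. Then $(\Gamma^s)_{kj}\leqslant(1-1/n)^se^{-\eta|j-k|}$ for all integers $s\geqslant0$. In particular,
$$\sup|\Pi^sf-\pi_Vf|\leqslant C\|f\|_{\rm osc}(1-1/n)^s. \tag{B.1}$$
The series $h:=n^{-1}\sum_{s\geqslant0}(\Pi^sf-\pi_Vf)$ therefore converges uniformly, and
$$f-\pi_Vf=\sum_BD_Bh,\qquad\operatorname{osc}_k(h)\leqslant\sum_{j\in V}e^{-\eta|j-k|}\operatorname{osc}_j(f).$$

A block has at most $\ell^d$ sites, so its conditional law is comparable to a product measure. Replacing the coordinates one at a time gives, for $p=1,2$,
$$\pi_B|D_Bu|^p\leqslant C\sum_{k\in B}\pi_B|D_ku|^p. \tag{B.2}$$
Now $\operatorname{Cov}_V(f,u)=\sum_B\pi_V(D_Bh\,D_Bu)$ and $|D_Bh|\leqslant\sum_{k\in B}\operatorname{osc}_k(h)$. Eq. (13) thus follows from Eq. (B.2) with $p=1$.

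Finally, $\Pi$ is self-adjoint and non-negative for the conditional law on $V$. By Eq. (B.1) and the density of bounded functions, its spectrum on centred functions lies in $[0,1-1/n]$. Hence
$$\pi_V\{(D_Vu)^2\}\leqslant n\,\pi_V\{u(I-\Pi)u\}=\sum_B\pi_V\{(D_Bu)^2\}.$$
Applying Eq. (B.2) with $p=2$ and integrating gives Eq. (14). □

## References

Aizenman, M., Holley, R., 1987. Rapid convergence to equilibrium of stochastic Ising models in the Dobrushin Shlosman regime. In: Percolation Theory and Ergodic Theory of Infinite Particle Systems. Springer, New York, pp. 1–11.

Andrieu, C., Lee, A., Power, S., Wang, A.Q., 2023. Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

Barthe, F., Cattiaux, P., Roberto, C., 2005. Concentration for independent random variables with heavy tails. Appl. Math. Res. Express 2005 (2), 39–60.

Bobkov, S., Zegarlinski, B., 2010. Distributions with slow tails and ergodicity of Markov semigroups in infinite dimensions. In: Around the Research of Vladimir Maz'ya I. Springer, New York, pp. 13–79.

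Cattiaux, P., Gozlan, N., Guillin, A., Roberto, C., 2010. Functional inequalities for heavy tailed distributions and application to isoperimetry. Electron. J. Probab. 15, 346–385.

Davies, E.B., 1987. Explicit constants for Gaussian upper bounds on heat kernels. Amer. J. Math. 109, 319–333.

Dobrushin, R.L., Shlosman, S.B., 1985. Constructive criterion for the uniqueness of Gibbs field. In: Statistical Physics and Dynamical Systems. Birkhäuser, Boston, pp. 347–370.

Fort, G., Moulines, E., 2003. Polynomial ergodicity of Markov transition kernels. Stochastic Process. Appl. 103, 57–99.

Georgii, H.-O., 1988. Gibbs Measures and Phase Transitions. De Gruyter, Berlin.

Liggett, T.M., 1991. $L_2$ rates of convergence for attractive reversible nearest particle systems: the critical case. Ann. Probab. 19, 935–959.

Lu, S.L., Yau, H.-T., 1993. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. Comm. Math. Phys. 156, 399–433.

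Roberto, C., 2008. Slow decay of Gibbs measures with heavy tails. arXiv:0811.2733.

Röckner, M., Wang, F.-Y., 2001. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. 185, 564–603.

Stein, E.M., 1970. Topics in Harmonic Analysis Related to the Littlewood–Paley Theory. Princeton University Press, Princeton.

Stroock, D.W., Zegarlinski, B., 1992. The equivalence of the logarithmic Sobolev inequality and the Dobrushin–Shlosman mixing condition. Comm. Math. Phys. 144, 303–323.

Widman, K.-O., 1971. Hölder continuity of solutions of elliptic systems. Manuscripta Math. 5, 299–308.
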